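\documentclass[10pt,a4paper]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.7cm,right=3.7cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{kellerer}{Theorem (Kellerer)}

\newcommand{\E}{\mathrm{E}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\R}{\mathbb{R}}

\title{On the Existence of Conditional Densities\\
  with Respect to Arbitrary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We determine when a conditional distribution has a jointly
  measurable density w.r.t.\ some measure, not necessarily a
  $\sigma$-finite one.  Let $X$ and $Y$ take values in standard Borel
  spaces.  Call $X'$ a \emph{rival} of $X$ if $(X',Y)$ is distributed
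  as $(X,Y)$ and $P_{Y\mid x,x'}\ll P_{Y\mid x}+P_{Y\mid x'}$ almost
  surely.  We prove that the following are equivalent:
  \begin{enumerate}
  \item $Y$ has a conditional density $p(y\mid x)$ w.r.t.\ some
    measure,
  \item $Y$ has a conditional density $p(y\mid x)$ w.r.t.\ a
    semifinite measure,
  \item the likelihood ratios of all rivals against $X$ form a tight
    family.
  \end{enumerate}
  A similar condition characterizes the pairs for which Bayes' formula
  holds with suitably chosen reference measures.  For a sequence of
  independent pairs, each absolutely continuous w.r.t.\ the product of
  its marginals, each condition reduces to the convergence of an
  explicit series.  If $X$ has a positive Lebesgue density on $\R^d$
  and $Y$ is $X$ plus independent noise, both hold exactly when the
  noise has a density w.r.t.\ a translation invariant measure.
  Examples show that $p(y\mid x)$ can exist while $p(x\mid y)$ exists
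  w.r.t.\ no measure, and that both can exist while no choice of
  measures connects them by Bayes' formula.
  \bigskip

  \noindent
  \textbf{MSC2020 subject classifications:} 60A10; 62B05; 28A50.
\end{abstract}

\section{Preliminaries}

All random variables take values in standard Borel spaces.  Given a
pair $(X,Y)$ with values in $\sX\times\sY$, we write $P:=P_{X,Y}$ for
its distribution and fix a version $K_x:=P_{Y\mid x}$ of the
conditional distribution.  The measure $B\mapsto\int_B u\,d\nu$ is
denoted by $u\nu$, the indicator of a statement by $[\,\cdot\,]$, and
the sections of a set $S$ by $S_x$.

A \emph{conditional density} of $Y$ given $X$ w.r.t.\ a measure $\nu$
is a measurable function $(x,y)\mapsto p(y\mid x)\in[0,\infty]$ such
that
\[
K_x=p(\,\cdot\mid x)\,\nu\qquad\text{for $P_X$-a.e.\ $x$.}
\]
Nothing is required of $\nu$.  The definition implies that
$0<p(Y\mid X)<\infty$ a.s.

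\citet{kujala} showed that a conditional density w.r.t.\ a
$\sigma$-finite measure exists precisely when $P\ll P_X\times P_Y$.
We then call the pair \emph{dominated}.  He also showed that a given
conditional density w.r.t.\ an arbitrary measure can be used in Bayes'
formula precisely when the pair is dominated.  An undominated pair may
still have a conditional density: for $Y=X$ the counting measure will
do.  This leads to the question of the present paper: \emph{which
  pairs have a conditional density w.r.t.\ some measure?}

The closest earlier work known to us is the theory of \emph{majorized}
experiments \citep{siebert,lmy}, in which each $K_x$ separately has a
density w.r.t.\ a common measure.  Measurability in $x$ is not
required there, and Example~\ref{ex:major} shows that requiring it
changes the answer.  \citet{mpw} study the separation of mutually
singular $K_x$ by measurable sets.  \citet{saad} uses geometric
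measure theory to construct reference measures and a Bayes rule for a
class of probabilistic programs.  We know of no earlier necessary and
sufficient condition for general pairs.

Two values of $X$ can always be compared, as in \citet{kw}.
Radon--Nikod\'ym derivatives and Lebesgue decompositions of finite
transition measures have jointly measurable versions
\citep[V.58]{dm}.  Let $r(x,x',y)\in[0,1]$ be such a version of
$dK_{x'}/d(K_x+K_{x'})$, and define the \emph{log-likelihood ratio}
\[
\ell(x,x',y):=\log\frac{r(x,x',y)}{1-r(x,x',y)}\in[-\infty,\infty].
\]
For fixed $x,x'$ it has the following properties, where equalities of
functions hold $(K_x+K_{x'})$-a.e.
\begin{enumerate}
\item[(L1)] $K_x(\ell=\infty)=K_{x'}(\ell=-\infty)=0$, and
  $K_{x'}=e^\ell K_x$ on $\{|\ell|<\infty\}$.  Moreover,
  $\ell(x',x,y)=-\ell(x,x',y)$.
\item[(L2)] If $K_x=u\nu$ and $K_{x'}=u'\nu$ for any measure $\nu$,
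  then $\ell=\log u'-\log u$.
\item[(L3)] If $\sigma$-algebras $\mathcal Y_n$ increase and generate
  that of $\sY$, then the log-likelihood ratios of the restrictions
  of $K_x$ and $K_{x'}$ to $\mathcal Y_n$ converge to $\ell$.
\end{enumerate}
Here (L2) holds because $r=u'/(u+u')$, and (L3) is martingale
convergence for $r$.

By a \emph{coupling} we mean a probability measure on $\sX^2$ with
both marginals equal to $P_X$.

\begin{kellerer}
  If a measurable set $R\subset\sX^2$ is null for every coupling, then
  $R\subset(N\times\sX)\cup(\sX\times N)$ for some $P_X$-null set $N$.
\end{kellerer}
\begin{proof}
  See \citet{kel} or, for this form, \citet[Proposition~2.1]{bgms}.
\end{proof}

\section{Conditions for the existence of a conditional density}

The idea is to compare $X$ with another value that may depend on $Y$
and is statistically indistinguishable from the true one.

\begin{definition}
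  A \emph{rival} of $X$ is a random variable $X'$, possibly on an
  enlarged probability space, such that $(X',Y)$ has distribution $P$
  and
  \begin{equation}\label{eq:rival}
    P_{Y\mid x,x'}\ll K_x+K_{x'}\qquad\text{for $P_{X,X'}$-a.e.\ $(x,x')$.}
  \end{equation}
\end{definition}

Call a measurable set $E\subset\sX^2\times\sY$ \emph{negligible} if
$(K_x+K_{x'})(E_{x,x'})=0$ for all $x,x'$ outside some $P_X$-null set.
By the measurable Lebesgue decomposition, \eqref{eq:rival} holds if
and only if $(X,X',Y)$ a.s.\ avoids each negligible set.  Thus
\eqref{eq:rival} says just that $\ell(X,X',Y)$ does not depend on the
version of $\ell$.  For a dominated pair, a fresh draw from the
posterior is a rival.

\begin{theorem}\label{main}
  For random variables $X$ and $Y$ with values in standard Borel
  spaces, the following are equivalent:
  \begin{enumerate}
  \item $Y$ has a conditional density given $X$ w.r.t.\ some measure,
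  \item $Y$ has a conditional density given $X$ w.r.t.\ a semifinite
    measure,
  \item there is a measurable $f:\sX\times\sY\to\R$ such that every
    rival $X'$ satisfies
    \[
    \ell(X,X',Y)=f(X',Y)-f(X,Y)\quad\text{a.s.,}
    \]
  \item $\sup_{X'}\Pr(\ell(X,X',Y)>t)\to0$ as $t\to\infty$, where the
    supremum is over all rivals.
  \end{enumerate}
  In addition,
  \begin{enumerate}
  \item[5.] a measurable real function $f$ has the property in
    condition 3 if and only if $e^f$ agrees $P$-a.e.\ with a
    conditional density of $Y$ given $X$.
  \end{enumerate}
\end{theorem}

Condition 4 involves neither an unknown measure nor an unknown
function.  If $X'$ is chosen independently of $(X,Y)$, then Markov's
inequality gives $\Pr(\ell>t)\le e^{-t}$, so strong evidence against
the true value is rare.  The theorem says that a likelihood function
exists exactly when such evidence is also uniformly rare for rivals.

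\begin{example}\label{ex:atom}
  Let $Y$ and $U$ be independent and uniform on $[0,1]$, and let a
  fair coin decide whether $(X,X')$ is $(Y,U)$ or $(U,Y)$.  Then $K_x$
  is the average of $\delta_x$ and the uniform distribution, and
  $P_{Y\mid x,x'}=(\delta_x+\delta_{x'})/2$.  Hence $X'$ is a rival
  and $\Pr(\ell=\infty)=1/2$, so there is no conditional density.
\end{example}

This obstruction is elementary.  Example~\ref{ex:major} will show that
condition 4 can also fail when every rival has a finite ratio.

\subsection{Bayes' formula}

For an undominated pair, the posterior cannot be obtained by
reweighting the prior $P_X$.  It may still be obtainable by
reweighting another measure.  To decide when this is so, we use rivals
of both variables.

\begin{definition}
  A \emph{chain of rivals} is a Markov chain
  $(X_0,Y_0),\dots,(X_k,Y_k)$, $k\ge1$, in which every term has
  distribution $P$ and every step is of one of two (nonrandom) types.
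  Either $Y_j=Y_{j-1}$ and $X_j$ is a rival of $X_{j-1}$, or the same
  holds with the roles of $X$ and $Y$ exchanged.  The \emph{score} of
  the chain is the sum of the log-likelihood ratios of its steps,
  provided that these are a.s.\ finite.
\end{definition}

\begin{theorem}\label{bayes}
  For random variables $X$ and $Y$ with values in standard Borel
  spaces, the following are equivalent:
  \begin{enumerate}
  \item[(a)] There are conditional densities $p(y\mid x)$ and
    $p(x\mid y)$ w.r.t.\ some measures, and measurable functions $a$
    and $b$ with values in $(0,\infty)$, such that
    \[
    p(x\mid y)=\frac{p(y\mid x)\,a(x)}{b(y)}\qquad\text{$P$-a.e.}
    \]
  \item[(b)] A single function $q(x,y)$ is a conditional density both
    of $Y$ given $X$ w.r.t.\ some measure $\nu$ and of $X$ given $Y$
    w.r.t.\ some measure $\mu$.
  \item[(c)] Every chain of rivals has a score, and these scores form
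    a tight family.
  \end{enumerate}
\end{theorem}

Under (b), the choice $p(y\mid x):=q(x,y)$ gives
\[
P_{X\mid y}(A)=\frac{\int_A p(y\mid x)\,d\mu(x)}{\int p(y\mid x)\,d\mu(x)}
\qquad\text{for $P_Y$-a.e.\ $y$,}
\]
which is Bayes' formula with $\mu$ in place of the prior.  A dominated
pair satisfies (b) with $q=dP/d(P_X\times P_Y)$, and $Y=X$ satisfies
it with $q=[x=y]$.  However, the existence of both conditional
densities is not enough:

\begin{example}\label{ex:flip}
  Let $X$ be a sequence of independent bits, each equal to $1$ with
  probability $1/3$.  Let $\tau_n$ flip the $n$th bit, let $\tau_0$ be
  the identity, and put $Y:=\tau_NX$, where $N$ is independent of $X$
  and $\Pr(N=n)=2^{-n-1}$ for $n\ge0$.  Then $P_Y$ is equivalent to
  $P_X$.  The posterior is carried by the points $\tau_ny$, with masses
  proportional to $2^{-n}w_n(y)$, where $w_n:=dP_{\tau_nX}/dP_X$ takes
  only the values $2$ and $1/2$ for $n\ge1$.  So both conditional
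  densities exist w.r.t.\ the counting measure.

  Suppose that (b) holds.  For a.e.\ $y$, comparing the masses that
  $K_{\tau_ny}$ and $K_y$ give to $y$ yields
  $q(\tau_ny,y)=2^{-n}q(y,y)\in(0,\infty)$.  Comparing posterior
  masses then yields $\mu(\{\tau_ny\})=w_n(y)\mu(\{y\})$.  The
  measurable function
  \[
  u(y):=\log\frac{P_{X\mid y}(\{y\})}{q(y,y)}
  \]
  equals $\log\mu(\{y\})$ a.e., and so $|u\circ\tau_n-u|=\log2$ a.e.\
  for all $n\ge1$.  But $u\circ\tau_n\to u$ in $P_X$-probability,
  because $u$ can be approximated by functions of finitely many bits
  and $w_n\le2$.  This is a contradiction.  It is the classical
  obstruction to a $\sigma$-finite invariant measure equivalent to
  $P_X$ \citep{moore}.
\end{example}

\subsection{Infinite sequences of observations}

An experiment that does not terminate can produce an undominated pair
even if each finite stage is dominated \citep[Section~2.2]{kujala}.  A
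conditional density survives if the information gained is determined
by the data, up to an error that is bounded in probability.

\begin{theorem}\label{seq}
  Let $Y=(Y_1,Y_2,\dots)$, and suppose that for each $n$ the pair
  formed by $X$ and $Y^n:=(Y_1,\dots,Y_n)$ is dominated, with
  $q_n:=dP_{X,Y^n}/d(P_X\times P_{Y^n})$.  If there are measurable real
  functions $c_n$ such that the variables $\log q_n(X,Y^n)-c_n(Y)$ are
  tight, then $Y$ has a conditional density given $X$.
\end{theorem}

For independent pairs there is an exact criterion.

\begin{theorem}\label{prod}
  Let $Z_n=(X_n,Y_n)$, $n\ge1$, be independent dominated pairs.  Put
  $X:=(X_n)$, $Y:=(Y_n)$, and
  $i_n:=\log\bigl(dP_{Z_n}/d(P_{X_n}\times P_{Y_n})\bigr)$.  Let
  $\mathcal G_n:=\sigma(Y_n)$, and let $\tilde Z_n$ be a conditionally
  independent copy of $Z_n$ given $\mathcal G_n$.  The following are
  equivalent:
  \begin{enumerate}
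  \item[(i)] $Y$ has a conditional density given $X$,
  \item[(ii)] $\sum_n\E\min\bigl\{1,\,(i_n(Z_n)-i_n(\tilde Z_n))^2\bigr\}<\infty$,
  \item[(iii)] $\sum_n(i_n(Z_n)-C_n)$ converges a.s.\ for some
    $\mathcal G_n$-measurable real variables $C_n$.
  \end{enumerate}
  If instead $\mathcal G_n$ consists of the events of $\sigma(Y_n)$
  that agree a.s.\ with an event of $\sigma(X_n)$, then (ii) and (iii)
  are equivalent to the conditions of Theorem~\ref{bayes}.
\end{theorem}

For comparison, $(X,Y)$ is dominated exactly when (iii) holds with
$C_n=0$, which is the situation of \citet{kakutani}.  Series with a
free centering also occur in the criteria of \citet{moore} and
\citet{hill} for invariant measures on product spaces.

If the pairs are identically distributed, then (ii) with
$\mathcal G_n=\sigma(Y_n)$ requires $i_1(Z_1)$ to be a.s.\ a function
of $Y_1$.  This means that almost every posterior of $X_1$ is the
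prior conditioned on a set, as under ``coarsening at random''
\citep{glr}.

\begin{example}
  Let the $X_n$ be fair bits, and obtain $Y_n$ by erasing $X_n$ with
  probability $1/2$, all independently.  Then $i_n(Z_n)$ is $0$ for an
  erased bit and $\log2$ otherwise.  This is a function of $Y_n$ but
  not of $X_n$.  Hence $p(y\mid x)$ exists, while the posterior has no
  conditional density w.r.t.\ any measure.  The symmetry of the
  $\sigma$-finite case is therefore lost.
\end{example}

\begin{example}\label{ex:major}
  Let $X_n$ be uniform on $\mathbb Z/3\mathbb Z$ and let
  $Y_n=X_n+W_n$, where $W_n$ is $1$ with probability $\alpha\in(0,1)$
  and $0$ otherwise, all independently.  Then $i_n(Z_n)$ is
  $\log(3\alpha)$ or $\log(3-3\alpha)$ according to the value of
  $W_n$, which is independent of $Y_n$.  Thus $p(y\mid x)$ exists if
  and only if $\alpha=1/2$.

  Yet the family $(K_x)$ is majorized for every $\alpha$.  The measure
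  $K_x$ is carried by $S_x:=x+\{0,1\}^{\mathbb N}$.  If $x'$ differs
  from $x$ in finitely many places, then $K_{x'}\ll K_x$ on $S_x$, and
  otherwise $K_{x'}(S_x)=0$.  For each class $C$ of eventually equal
  sequences, choose a mixture $\nu_C$, with positive weights, of the
  countably many $K_x$ with $x\in C$.  Then $\nu:=\sum_C\nu_C$ agrees
  with $\nu_C$ on $S_x$ for $x\in C$, and so each $K_x$ has a density
  w.r.t.\ $\nu$.  Moreover, the set $\{y\in S_x,\ \ell=\infty\}$ is
  negligible, so every rival has a finite likelihood ratio.  For
  $\alpha\ne1/2$, it is only the uniformity in condition 4 that fails.
\end{example}

\begin{example}
  Let $Y_n=X_n+W_n$ with $X_n\sim N(0,s_n^2)$ and $W_n\sim N(0,1)$,
  all independent.  Then
  $i_n(Z_n)-i_n(\tilde Z_n)=(\tilde W_n^2-W_n^2)/2$, where $W_n$ and
  $\tilde W_n$ are jointly normal with correlation
  $\rho_n=1/(1+s_n^2)$.  This difference is distributed as
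  $\sqrt{1-\rho_n^2}$ times the product of two independent standard
  normal variables.  So (ii) is equivalent to $\sum s_n^2<\infty$, in
  which case the pair is dominated.  In this model nothing is gained
  by giving up $\sigma$-finiteness.
\end{example}

\subsection{Proofs}

We need four lemmas.  The first one constructs rivals.

\begin{lemma}\label{complete}
  Let $m$ be a measure on $\sX^2\times\sY$ that vanishes on negligible
  sets.  Suppose that its marginals $m_0$ on $(x,y)$ and $m_1$ on
  $(x',y)$ satisfy $m_0,m_1\le P$.  Then there is a rival with
  $P_{X,X',Y}\ge m/2$.
\end{lemma}
\begin{proof}
  Let $m^*$ be $m$ with $x$ and $x'$ exchanged, and let $\Delta$ be the
  image of $P-(m_0+m_1)/2$ under $(x,y)\mapsto(x,x,y)$.  Both vanish on
  negligible sets, and the two marginals of $(m+m^*)/2+\Delta$ are
  equal to $P$.
\end{proof}

The second lemma extends to couplings the principle that a tight
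cocycle is a coboundary \citep{ms}.  Its proof uses the least-norm
argument of \citet{ab}.

\begin{lemma}\label{tight}
  Let $P$ be a probability measure on a standard Borel space $\sZ$.
  Let $\mathcal W$ be a nonempty set of distributions of triples
  $(Z,Z',D)$ with $Z\sim P$, $Z'\sim P$ and $D$ real, such that the
  distributions of $D$ are tight.  Suppose that whenever $(Z,Z',D)$
  and $(Z',Z'',D')$ have distributions in $\mathcal W$ and are
  conditionally independent given $Z'$, the distribution of
  $(Z,Z'',D+D')$ is in $\mathcal W$.  Then there is a measurable
  $f:\sZ\to\R$ such that $D=f(Z')-f(Z)$ a.s.\ under every
  $w\in\mathcal W$.
\end{lemma}
\begin{proof}
  On $L^2(\sZ\times\R,\,dP\,dt)$ define
  \[
  (U_wh)(z,t):=\E_w[\,h(Z',t+D)\mid Z=z\,].
  \]
  Since $\E_w\int h(Z',t+D)^2dt=\|h\|^2$, each $U_w$ is a well-defined
  contraction.  By assumption these operators form a semigroup.  Let
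  $h_0(z,t):=[0\le t\le1]$, and let $H$ be the closed convex hull of
  $\{U_wh_0:w\in\mathcal W\}$.  Each $U_w$ maps $H$ into itself, and
  so it fixes the unique element $h\in H$ of least norm.

  Put $\varepsilon_k:=\sup_w\Pr_w(|D|>k)$.  Every $g=U_wh_0$ is
  nonnegative and satisfies, for all integers $k\ge1$,
  \[
  \int_{-k}^{k}g(z,t)\,dt\le1\ \text{ a.e.},\qquad
  \int\!\!\int_{-k-1}^{k+1}g(z,t)\,dt\,dP(z)\ge1-\varepsilon_k .
  \]
  These conditions define a closed convex set, so $h$ satisfies them
  too.  As $\varepsilon_k\to0$, the function $h(z,\cdot)$ is a
  probability density for $P$-a.e.\ $z$.  Let $f(z)$ be its smallest
  median, and let $f:=0$ on the exceptional set.  For every $w$,
  \[
  \E_w\int\bigl(h(Z',t+D)-h(Z,t)\bigr)^2dt
  =2\|h\|^2-2\langle U_wh,h\rangle=0 .
  \]
  Hence $h(Z',\cdot)$ is a.s.\ the translate of $h(Z,\cdot)$ by $D$,
  and $f(Z')=f(Z)+D$.
\end{proof}

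The third lemma is a form of Mokobodzki's separation theorem
\citep[see][]{tal,kl}.  We include a proof of the version that we use.

\begin{lemma}\label{sep}
  Let $(Q_t)_{t\in T}$ be a transition measure between standard Borel
  spaces $T$ and $\sZ$ with $Q_t(\sZ)\le1$, and let $P$ be a
  probability measure on $\sZ$.  If $\int Q_t\,d\lambda(t)\perp P$ for
  every probability measure $\lambda$ on $T$, then there is a
  measurable $S$ with $P(S)=1$ and $Q_t(S)=0$ for all $t$.
\end{lemma}
\begin{proof}
  By a Borel embedding we may take $\sZ=[0,1]$.  Let $\mathsf M$ be the
  compact metrizable space of measures on $\sZ$ of mass at most one,
  and write $Q(u):=\int u\,dQ$.  Fix $\varepsilon>0$.  For
  $A\subset\mathsf M$, say that a measurable $u:\sZ\to[0,1]$
  \emph{covers} $A$ if $Q(1-u)\le\varepsilon$ for all $Q\in A$, and put
  $c(A):=\inf\{P(u):u\text{ covers }A\}$.  This set function is
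  increasing, and we check that it is a capacity.

  Let $A_n\uparrow A$, and let $u_n$ cover $A_n$ with
  $P(u_n)\le c(A_n)+1/n$.  By weak compactness in $L^2(P)$ and Mazur's
  lemma, some convex combinations $v_n$ of $u_n,u_{n+1},\dots$
  converge $P$-a.e.  Each $v_n$ covers $A_n$, so $\limsup v_n$ covers
  $A$ by Fatou's lemma.  Hence $c(A)=\lim c(A_n)$.

  Next let $u$ cover $A$ and let $0<\delta<1$.  Choose a lower
  semicontinuous $v$ with $u\le v\le1$ and $P(v)\le P(u)+\delta$, and
  put $v':=\delta+(1-\delta)v$.  The set
  $O:=\{Q:Q(1-v')<\varepsilon\}$ is open, contains $A$, and has
  $c(O)\le P(u)+2\delta$.  It follows that $c$ is continuous along
  decreasing sequences of compact sets.

  Now let $A:=\{Q_t:t\in T\}$, which is analytic, and let $F\subset A$
  be compact and nonempty.  By the Jankov--von Neumann theorem, every
  probability measure $\lambda$ on $F$ is the image of one on $T$.
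  Thus $\int Q\,d\lambda(Q)\perp P$.  With $u$ ranging over the
  continuous functions $\sZ\to[0,1]$, the minimax theorem gives
  \[
  \inf_u\sup_{Q\in F}\bigl(P(u)+Q(1-u)\bigr)
  =\sup_\lambda\inf_u\Bigl(P(u)+\int Q(1-u)\,d\lambda(Q)\Bigr)=0 .
  \]
  So $c(F)=0$.  By Choquet's theorem \citep[Theorem~30.13]{kechris},
  $c(A)$ is the supremum of $c(F)$ over compact $F\subset A$, and hence
  $c(A)=0$.

  Taking $\varepsilon=2^{-n}$, we find $u_n$ with $P(u_n)\le2^{-n}$ and
  $Q_t(1-u_n)\le2^{-n}$ for all $t$.  The set $S:=\{u_n\to0\}$ has the
  required properties.
\end{proof}

The last lemma builds the reference measure.

\begin{lemma}\label{glue}
  Let $\sX_0\subset\sX$, and let $S\subset\sX\times\sY$ and
  $f:\sX\times\sY\to\R$ be measurable.  Suppose that for all
  $x,x'\in\sX_0$,
  \begin{enumerate}
  \item[(G1)] $K_x(S_x)=1$,
  \item[(G2)] $K_{x'}(\{y\in S_x:\ell(x,x',y)=\infty\})=0$,
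  \item[(G3)] $\ell(x,x',y)=f(x',y)-f(x,y)$ for
    $(K_x\wedge K_{x'})$-a.e.\ $y$.
  \end{enumerate}
  Let $\nu$ be the least upper bound of the measures
  $\nu_x:=e^{-f(x,\cdot)}K_x$, $x\in\sX_0$.  Then $\nu$ is semifinite,
  and $K_x$ has the density $[y\in S_x]e^{f(x,y)}$ w.r.t.\ $\nu$ for
  every $x\in\sX_0$.
\end{lemma}
\begin{proof}
  Apply (G2) to $(x,x')$ and to $(x',x)$.  Together with (L1), this
  shows that on $S_x\cap S_{x'}$ both $K_x$ and $K_{x'}$ are carried by
  $\{|\ell|<\infty\}$.  There they are equivalent to $K_x\wedge K_{x'}$
  and satisfy $K_{x'}=e^\ell K_x$.  By (G3), $\nu_x$ and $\nu_{x'}$
  therefore agree on $S_x\cap S_{x'}$.

  The least upper bound is the measure
  \[
  \nu(B)=\sup\sum_j\nu_{x_j}(B_j),
  \]
  where $(B_j)$ ranges over the finite measurable partitions of $B$
  and $x_j\in\sX_0$.  If $B\subset S_x$, then (G1) gives
  \[
  \nu_{x_j}(B_j)=\nu_{x_j}(B_j\cap S_{x_j})
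  =\nu_x(B_j\cap S_{x_j})\le\nu_x(B_j).
  \]
  Hence $\nu=\nu_x$ on $S_x$, which proves the claim about densities.
  If $\nu(B)>0$, then $\nu_x(B\cap S_x)>0$ for some $x$.  As $\nu_x$ is
  $\sigma$-finite, $B\cap S_x$ has a subset of finite positive
  $\nu$-measure.  Thus $\nu$ is semifinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
  \textbf{2 $\Rightarrow$ 1:} Immediate.

  \medskip\noindent
  \textbf{1 $\Rightarrow$ 3:} By (L2), we have
  $\ell(x,x',y)=\log p(y\mid x')-\log p(y\mid x)$ outside a negligible
  set.  For a rival, both $(X,Y)$ and $(X',Y)$ have distribution $P$.
  So condition 3 holds for every measurable real $f$ that equals
  $\log p(y\mid x)$ $P$-a.e.  This also proves the ``if'' part of 5.

  \medskip\noindent
  \textbf{3 $\Rightarrow$ 4:} For $t>0$, every rival satisfies
  $\Pr(\ell>t)\le2P(|f|>t/2)$.

  \medskip\noindent
  \textbf{4 $\Rightarrow$ 3:} If $X'$ is a rival of $X$, then $X$ is a
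  rival of $X'$, and the exchange reverses the sign of $\ell$.  Hence
  the variables $\ell(X,X',Y)$ are a.s.\ finite and tight in $\R$.
  Condition 3 will follow from Lemma~\ref{tight}, applied to the
  triples $((X,Y),(X',Y),\ell(X,X',Y))$, once we verify its last
  assumption.

  Let $(X_0,X_1,Y)$ and $(X_1,X_2,Y)$ be two rival triples that are
  conditionally independent given $(X_1,Y)$, and write
  $\ell_{jk}:=\ell(x_j,x_k,y)$.  For a.e.\ $(x_0,x_1)$, the measure
  $P_{Y\mid x_0,x_1}$ is carried by $\{|\ell_{01}|<\infty\}$, where
  $K_{x_0}$ and $K_{x_1}$ are equivalent.  By \eqref{eq:rival}, it has
  a jointly measurable density $g(x_0,x_1,y)$ w.r.t.\ $K_{x_1}$.  By
  Tonelli's theorem, the conditional distribution of $X_0$ given
  $(x_1,y)$ is then $g(\cdot,x_1,y)P_{X_0\mid x_1}$.  In the same way,
  that of $X_2$ has the form $g'(x_1,\cdot,y)P_{X_2\mid x_1}$.  The
  distribution of $(X_0,X_1,X_2,Y)$ is therefore
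  \[
  g(x_0,x_1,y)\,g'(x_1,x_2,y)\,dK_{x_1}(y)\,
  dP_{X_0\mid x_1}(x_0)\,dP_{X_2\mid x_1}(x_2)\,dP_X(x_1).
  \]
  Thus, for a.e.\ $(x_0,x_1,x_2)$, the measure $P_{Y\mid x_0,x_1,x_2}$
  is absolutely continuous w.r.t.\ $K_{x_1}$ and is carried by
  \[
  B:=\{\,y:|\ell_{01}|<\infty,\ |\ell_{12}|<\infty\,\}.
  \]
  On $B$, the three measures $K_{x_j}$ are equivalent and
  $K_{x_2}=e^{\ell_{01}+\ell_{12}}K_{x_0}$.  It follows that
  $P_{Y\mid x_0,x_1,x_2}\ll K_{x_0}$, so $(X_0,X_2,Y)$ avoids
  negligible sets and $X_2$ is a rival of $X_0$.  It also follows that
  $\ell_{02}=\ell_{01}+\ell_{12}$ a.s., as required.

  \medskip\noindent
  \textbf{3 $\Rightarrow$ 2:} We first choose the set on which the
  density will be positive.  For a coupling $\gamma$, define
  \[
  dm_\gamma(x,x',y):=[\ell(x,x',y)=\infty]\,dK_{x'}(y)\,d\gamma(x,x'),
  \]
  and let $Q_\gamma$ be its marginal on $(x,y)$.  We claim that
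  $Q_\gamma\perp P$.  Let $u:=d(Q_\gamma\wedge P)/dQ_\gamma$, with
  $0\le u\le1$.  The measure $m:=u(x,y)\,m_\gamma$ vanishes on
  negligible sets, and its marginals satisfy $m_0=Q_\gamma\wedge P$ and
  $m_1\le P$.  If $m\ne0$, then Lemma~\ref{complete} gives a rival with
  $\Pr(\ell=\infty)>0$, contrary to condition 3.  Hence
  $Q_\gamma\wedge P=0$.

  The couplings form a standard Borel space, and $(Q_\gamma)$ is a
  transition measure on it.  Any mixture of the $Q_\gamma$ is again of
  the form $Q_\gamma$, since a mixture of couplings is a coupling.
  Lemma~\ref{sep} thus gives a measurable $S\subset\sX\times\sY$ with
  $P(S)=1$ and $Q_\gamma(S)=0$ for all $\gamma$.  In other words, (G2)
  holds $\gamma$-a.e.\ for every coupling $\gamma$.

  Next apply Lemma~\ref{complete} to the measure
  $d(K_x\wedge K_{x'})(y)\,d\gamma(x,x')$.  Condition 3 for the
  resulting rival shows that (G3) also holds $\gamma$-a.e.

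  The set of pairs $(x,x')$ that violate (G2) or (G3) is measurable and
  is null for every coupling.  By Kellerer's theorem, there is a
  $P_X$-null set $N$ such that both hold for all $x,x'\notin N$.  As
  $P(S)=1$, we can enlarge $N$ so that (G1) holds as well.  By
  Lemma~\ref{glue}, $[(x,y)\in S]e^{f(x,y)}$ is a conditional density
  w.r.t.\ a semifinite measure.  This also proves the ``only if'' part
  of 5.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bayes}]
  \textbf{(b) $\Rightarrow$ (a)} Take $a=b=1$.

  \medskip\noindent
  \textbf{(a) $\Rightarrow$ (c)} Choose a measurable real $f$ such that
  \[
  f(x,y)=\log p(y\mid x)-\log b(y)=\log p(x\mid y)-\log a(x)
  \qquad\text{$P$-a.e.}
  \]
  By (L2), the log-likelihood ratio of a step of either type is a.s.\
  the increment of $f$.  So the score is $f(X_k,Y_k)-f(X_0,Y_0)$, and
  the distributions of these two terms do not depend on the chain.

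  \medskip\noindent
  \textbf{(c) $\Rightarrow$ (b)} Two chains of rivals that are joined,
  conditionally independently, at a common endpoint form a chain of
  rivals, and their scores add.  Hence Lemma~\ref{tight} applies to the
  triples consisting of the first term, the last term and the score.
  The resulting $f$ satisfies condition 3 of Theorem~\ref{main} both
  for $Y$ given $X$ and for $X$ given $Y$.  By statement 5, there are
  conditional densities with $p(y\mid x)=p(x\mid y)=e^{f(x,y)}$ on a
  measurable set $S$ with $P(S)=1$.  A conditional density remains one
  when it is set to zero outside $S$, so
  $q(x,y):=[(x,y)\in S]e^{f(x,y)}$ satisfies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{seq}]
  For $x$ outside a null set and all $n$, the function $q_n(x,\cdot)$
  is a density of $Y^n$ under $K_x$ w.r.t.\ $P_{Y^n}$.  By (L2) and
  (L3), every rival therefore satisfies
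  \begin{equation}\label{eq:limit}
    \ell(X,X',Y)=\lim_n\bigl(\log q_n(X',Y^n)-\log q_n(X,Y^n)\bigr)
    \quad\text{a.s.}
  \end{equation}
  Subtracting $c_n(Y)$ from both terms, we obtain
  \[
  \Pr(\ell(X,X',Y)>t)\le2\sup_n\Pr\bigl(|\log q_n(X,Y^n)-c_n(Y)|>t/2\bigr),
  \]
  and so condition 4 of Theorem~\ref{main} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{prod}]
  We treat the two choices of $\mathcal G_n$ together.  For the second
  choice, (i) stands for the conditions of Theorem~\ref{bayes}.  Note
  that \eqref{eq:limit} holds with $\log q_n=\sum_{k\le n}i_k$.  Take
  the pairs $(Z_n,\tilde Z_n)$ to be independent, so that the variables
  $\xi_n:=i_n(Z_n)-i_n(\tilde Z_n)$ are independent and symmetric.

  \medskip\noindent
  \textbf{(i) $\Rightarrow$ (ii)} Let $f$ satisfy condition 3 of
  Theorem~\ref{main}.  For the second choice take $f=\log q$ $P$-a.e.,
  with $q$ as in (b), so that condition 3 holds in both directions.
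  Fix $n$, and obtain $X'$ from $X$ by drawing $X_1,\dots,X_n$ afresh
  from their posteriors.  The distribution of $(X,X',Y)$ has the
  density $\exp\sum_{k\le n}i_k(x'_k,y_k)$ w.r.t.\
  $dK_x(y)\,d\gamma(x,x')$, where the coupling $\gamma$ makes the first
  $n$ coordinates independent and the others equal.  So $X'$ is a
  rival.  By \eqref{eq:limit} and condition 3, the function
  \[
  R_n:=f-\sum_{k\le n}i_k
  \]
  a.s.\ takes the same value at $(X,Y)$ and at $(X',Y)$.  These two
  pairs are conditionally i.i.d.\ given $Y_1,\dots,Y_n$ and
  $Z_{>n}:=(Z_k)_{k>n}$.  Hence $R_n(X,Y)$ is a.s.\ a function of
  $Y_1,\dots,Y_n,Z_{>n}$.

  For the second choice, it is likewise a function of
  $X_1,\dots,X_n,Z_{>n}$.  Closed subspaces $A_k,B_k$ of Hilbert spaces
  satisfy
  $(\bigotimes_kA_k)\cap(\bigotimes_kB_k)=\bigotimes_k(A_k\cap B_k)$.
  We apply this to $\arctan R_n$ in the tensor product of the $L^2$
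  spaces of the independent variables $Z_1,\dots,Z_n,Z_{>n}$.  So for
  either choice, $R_n(X,Y)$ is measurable, up to null sets, w.r.t.\
  $\mathcal G_1\vee\dots\vee\mathcal G_n\vee\sigma(Z_{>n})$.

  Consequently, $R_n$ is a.s.\ unchanged when $Z_k$ is replaced by
  $\tilde Z_k$ for all $k\le n$.  This gives
  \[
  \sum_{k\le n}\xi_k=f(Z_1,Z_2,\dots)-f(\tilde Z_1,\dots,\tilde Z_n,Z_{>n})
  \quad\text{a.s.}
  \]
  Both terms on the right are distributed as $f(X,Y)$, so the partial
  sums are tight.  If (ii) failed, their absolute values would tend to
  infinity in probability \citep[Theorem~4.17]{kallenberg}.

  \medskip\noindent
  \textbf{(ii) $\Rightarrow$ (iii)} Let $M_n$ be a conditional median
  of $i_n(Z_n)$ given $\mathcal G_n$, and put $V_n:=i_n(Z_n)-M_n$.  The
  symmetrization inequality $\Pr(|V_n|>t)\le2\Pr(|\xi_n|>t)$ gives
  $\sum\E\min\{1,V_n^2\}<\infty$.  Let $V_n':=V_n[\,|V_n|\le1\,]$.  Then
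  a.s.\ $V_n=V_n'$ for all large $n$.  The variables
  $V_n'-\E[V_n'\mid\mathcal G_n]$ are independent and centered with
  summable variances, so their series converges a.s.  Thus (iii) holds
  with $C_n:=M_n+\E[V_n'\mid\mathcal G_n]$.

  \medskip\noindent
  \textbf{(iii) $\Rightarrow$ (i)} Write $C_n=c_n(Y_n)$.  Let
  $f(x,y):=\sum_n(i_n(x_n,y_n)-c_n(y_n))$ where the series converges in
  $\R$, and $f:=0$ elsewhere.  By \eqref{eq:limit}, $f$ satisfies
  condition 3.  For the second choice, each $C_n$ is also a.s.\ a
  function of $X_n$, so $f$ satisfies condition 3 in the other
  direction too.  Statement 5 then gives (a) with $a=b=1$.
\end{proof}

\subsection{Additive noise}

Finally, we consider location families with arbitrary, possibly
singular, noise.  Here the reference measure can be chosen invariant,
and the conditions of Theorems~\ref{main} and~\ref{bayes} coincide.

\begin{theorem}\label{loc}
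  Let $X$ have a Lebesgue density $a:\R^d\to(0,\infty)$, and let
  $Y=X+W$ with $W$ independent of $X$.  The following are equivalent:
  \begin{enumerate}
  \item $Y$ has a conditional density given $X$ w.r.t.\ some measure,
  \item $W$ has a density $k$ w.r.t.\ a translation invariant Borel
    measure $\nu$ on $\R^d$,
  \item $X$ and $Y$ satisfy the conditions of Theorem~\ref{bayes}.
  \end{enumerate}
  In that case, with $\mu(A):=\nu(-A)$, a conditional density of $X$
  given $Y$ w.r.t.\ $\mu$ is
  \[
  p(x\mid y)=\frac{k(y-x)\,a(x)}{\int k(y-x)\,a(x)\,d\mu(x)}.
  \]
\end{theorem}

For instance, the conditions hold when $W$ has the Cantor
distribution, with $\nu$ the Hausdorff measure of dimension
$\log2/\log3$.

\begin{proof}
  Let $K_x$ be the distribution of $x+W$, and put
  $\ell_t(w):=\ell(0,t,w)$.  Then $\ell_t(y-x)$ is a version of
  $\ell(x,x+t,y)$.

  \medskip\noindent
  \textbf{3 $\Rightarrow$ 1:} Immediate.

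  \medskip\noindent
  \textbf{1 $\Rightarrow$ 2:} Let $p(\,\cdot\mid x)$ be a density of
  $K_x$ for all $x$ outside a Lebesgue null set $N$.  Let
  $f(x,y):=\log p(y\mid x)$ where this is finite, and $f:=0$ elsewhere.
  Put $g_y(w):=f(y-w,y)$.  Let $F_t$ be the set of all $g\in L^0(K_0)$
  such that
  \[
  g(w-t)-g(w)=\ell_t(w)\qquad\text{for $(K_0\wedge K_t)$-a.e.\ $w$.}
  \]
  This set is well defined and is closed under convergence in measure.
  By (L2), whenever $x,x+t\notin N$,
  \[
  f(x+t,x+w)-f(x,x+w)=\ell_t(w)\qquad\text{for $(K_0\wedge K_t)$-a.e.\ $w$.}
  \]
  Fubini's theorem and the substitution $y=x+w$ show that, for each
  fixed $t$, we have $g_y\in F_t$ for Lebesgue-a.e.\ $y$.  As
  $L^0(K_0)$ is a separable metric space, the intersection of all the
  $F_t$ equals the intersection of countably many of them.  It is
  therefore nonempty.  Fix a measurable real function $g$ in it.

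  Let $Q_t$ be the part of $K_t$ that is singular w.r.t.\ $K_0$, and
  let $\lambda$ be a probability measure on $\R^d$.  By Fubini's
  theorem there is an $x\notin N$ with $\lambda(N-x)=0$.  The set
  $B:=\{w:p(x+w\mid x)>0\}$ carries $K_0$, and $K_t\ll K_0$ on $B$
  whenever $x+t\notin N$.  Hence $\int Q_t(B)\,d\lambda(t)=0$.  By
  Lemma~\ref{sep}, there is a measurable $A$ with $K_0(A)=1$ and
  $Q_t(A)=0$ for all $t$.

  The set $\{(x,y):y-x\in A\}$ and the function $g(y-x)$ now satisfy
  (G1)--(G3) for all $x,x'\in\R^d$.  The measures $\nu_x$ of
  Lemma~\ref{glue} are the translates of $\nu_0$, so their least upper
  bound $\nu$ is translation invariant.  By that lemma,
  $k(w):=[w\in A]e^{g(w)}$ is a density of $W$ w.r.t.\ $\nu$.

  \medskip\noindent
  \textbf{2 $\Rightarrow$ 3:} By invariance, $p(y\mid x):=k(y-x)$ is a
  conditional density w.r.t.\ $\nu$.  The pair $(Y,W)$ has the
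  distribution $a(y-w)\,dy\,dK_0(w)$.  Hence
  $b(y):=\int a(y-w)\,dK_0(w)$ is measurable, positive and a.e.\
  finite, and for a.e.\ $y$,
  \[
  \begin{split}
    b(y)P_{X\mid y}(A)&=\int[\,y-w\in A\,]\,a(y-w)k(w)\,d\nu(w)\\
    &=\int_Ak(y-x)\,a(x)\,d\mu(x).
  \end{split}
  \]
  This gives the stated formula, and with it condition (a) of
  Theorem~\ref{bayes}.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Alaoglu and Birkhoff(1940)]{ab}
L.~Alaoglu and G.~Birkhoff.  General ergodic theorems.
\emph{Ann. of Math.} 41:293--309, 1940.

\bibitem[Beiglb\"ock et~al.(2009)]{bgms}
M.~Beiglb\"ock, M.~Goldstern, G.~Maresch, and W.~Schachermayer.
Optimal and better transport plans.
\emph{J. Funct. Anal.} 256:1907--1927, 2009.

\bibitem[Dellacherie and Meyer(1982)]{dm}
C.~Dellacherie and P.-A. Meyer.
\emph{Probabilities and Potential B}.  North-Holland, 1982.

\bibitem[Gill et~al.(1997)]{glr}
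R.~D. Gill, M.~J. van der Laan, and J.~M. Robins.  Coarsening at
random: characterizations, conjectures, counter-examples.  In
\emph{Proc. First Seattle Symposium in Biostatistics}, 255--294.
Springer, 1997.

\bibitem[Hill(1971)]{hill}
D.~G.~B. Hill.  $\sigma$-finite invariant measures on infinite product
spaces.  \emph{Trans. Amer. Math. Soc.} 153:347--370, 1971.

\bibitem[Kakutani(1948)]{kakutani}
S.~Kakutani.  On equivalence of infinite product measures.
\emph{Ann. of Math.} 49:214--224, 1948.

\bibitem[Kallenberg(2002)]{kallenberg}
O.~Kallenberg.  \emph{Foundations of Modern Probability}, 2nd ed.
Springer, 2002.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris.  \emph{Classical Descriptive Set Theory}.  Springer, 1995.

\bibitem[Kechris and Louveau(1987)]{kl}
A.~S. Kechris and A.~Louveau.  \emph{Descriptive Set Theory and the
Structure of Sets of Uniqueness}.  Cambridge University Press, 1987.

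\bibitem[Kellerer(1984)]{kel}
H.~G. Kellerer.  Duality theorems for marginal problems.
\emph{Z. Wahrsch. Verw. Gebiete} 67:399--432, 1984.

\bibitem[Kiefer and Wolfowitz(1956)]{kw}
J.~Kiefer and J.~Wolfowitz.  Consistency of the maximum likelihood
estimator in the presence of infinitely many incidental parameters.
\emph{Ann. Math. Statist.} 27:887--906, 1956.

\bibitem[Kujala(2011)]{kujala}
J.~V. Kujala.  A remark on the assumptions of Bayes' theorem.
arXiv:1103.6136, 2011.

\bibitem[Luschgy et~al.(1988)]{lmy}
H.~Luschgy, D.~Mussmann, and S.~Yamada.  Minimal $L$-space and
Halmos--Savage criterion for majorized experiments.
\emph{Osaka J. Math.} 25:795--803, 1988.

\bibitem[Mauldin et~al.(1983)]{mpw}
R.~D. Mauldin, D.~Preiss, and H.~v. Weizs\"acker.  Orthogonal
transition kernels.  \emph{Ann. Probab.} 11:970--988, 1983.

\bibitem[Moore(1967)]{moore}
C.~C. Moore.  Invariant measures on product spaces.  In
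\emph{Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, vol.~II,
part~2, 447--459, 1967.

\bibitem[Moore and Schmidt(1980)]{ms}
C.~C. Moore and K.~Schmidt.  Coboundaries and homomorphisms for
non-singular actions and a problem of H.~Helson.
\emph{Proc. London Math. Soc.} 40:443--475, 1980.

\bibitem[Saad(2026)]{saad}
F.~A. Saad.  Bayes rule for conditioning probabilistic programs.
arXiv:2610.10792, 2026.

\bibitem[Siebert(1979)]{siebert}
E.~Siebert.  Pairwise sufficiency.
\emph{Z. Wahrsch. Verw. Gebiete} 46:237--246, 1979.

\bibitem[Talagrand(1981)]{tal}
M.~Talagrand.  Separation of orthogonal sets of measures (results of
G.~Mokobodzki).  In \emph{Abstracta, 9th Winter School on Abstract
Analysis}, 173--175.  Prague, 1981.

\end{thebibliography}

\end{document}
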